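# Convergent Approximations of Every Order to the Asymptotic Interresponse Time Distribution in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

> Norman (1966) expanded the asymptotic interresponse time distribution $I$ of the linear free-responding model to first order in the generalization weight $\alpha$ and the ratio $\lambda$ of the two learning rates. We keep his hypothesis that both basic response distributions have positive probability of reinforcement, and construct explicit approximations $Q_N$ to $I$. The total variation error of $Q_N$ is of order $N+1$ in $(\alpha,\lambda)$. It also tends to zero geometrically in $N$, for every $\alpha<1$ and all positive learning rates. When $\alpha$ is kept a fixed distance below an explicit threshold and $\lambda$ is sufficiently small, the estimate is uniform in the learning rates. Under a growth condition on the schedule and the generalization kernel, this threshold cannot be raised. An example shows that the ordinary Taylor series of $I$ may diverge.

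In the linear free-responding model of Norman (1966), an organism is described by the distribution of its next interresponse time (IRT). Nonreinforcement moves this distribution a fraction $\theta_0$ of the way toward a distribution $F_0$. An IRT $s$ is reinforced with probability $u(s)$, and reinforcement moves the distribution a fraction $\theta_1$ of the way toward $(1-\alpha)F_1+\alpha L_s$. Put $\lambda=\theta_0/\theta_1$ and $\mu_i=\int u\,dF_i$.

Norman's Neumann series for the asymptotic IRT distribution $I$ contains an unknown reinforcement probability and an unknown covariance. His main result (Theorem 7) eliminates them to first order. If $\mu_0,\mu_1>0$, then

$$I(t)=(1-\alpha-\beta)F_1(t)+\beta F_0(t)+\alpha H(t)+O(\alpha^2+\lambda^2),\tag{1}$$

where $\beta=\lambda(1-\mu_1)/\mu_1$ and $H=\mu_1^{-1}\int L_s\,u(s)F_1(ds)$. He leaves formulas of higher order as an open problem. He also observes that schedules reinforcing low rates call for values of $\alpha$ that are not small.

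Both matters are dealt with here. For $\mu_0,\mu_1>0$ and $\alpha<1$ we construct finite sums $Q_N$ of explicit integrals such that

$$\|I-Q_N\|\le B\Big[\min\big\{\tfrac12,\ B(\alpha+\lambda+N\theta_0)\big\}\Big]^{N+1}\qquad(N\ge1)\tag{2}$$

in total variation (Theorem 5). The case $N=1$ yields (1). The estimate is uniform in $\theta_0$ as long as $\alpha$ stays away from $1$ and $\theta_1$ away from $0$. For small $\lambda$ it is uniform in $\theta_1$ too, provided that $\alpha\le\alpha_*<\alpha_c$, where $\alpha_c$ is given by (5). Theorem 6 gives a condition under which this threshold is exact.

I know of no later improvement of (1) for this model. The closest general results concern stationary measures of iterated function systems. Cipriano (2016) proves smooth dependence on parameters for finitely many strict contractions of an interval. Kloeckner (2019) obtains first derivatives. Fu (2026) obtains higher derivatives for affine maps of the line that are chosen with constant probabilities and contract on average. For a fixed contracting system, analytic dependence on the probabilities is familiar from transfer operator theory (Ruelle, 1978). In the present problem the state is a measure, the probabilities depend on the state, and one or both learning operators tend to the identity. The main work is to obtain estimates that survive these limits.

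Several tools are borrowed. The perturbation series in Theorem 3 is that of Schweitzer (1968); see also Heidergott and Hordijk (2003). Expansion in an artificial parameter is the idea of the power series algorithm (Koole, 1997). Summation by conformal mapping is classical, and its use along a thin strip follows Barvinok (2016). Liu, Wang, Yin, and Yu (2024) use complex transition weights to obtain analyticity, uniformly in system size, for a different class of chains.

## I. THE MODEL AND AN AUXILIARY PARAMETER

Let $F_0,F_1$ be probability measures on $(0,\infty)$, let $s\mapsto L_s$ be a probability kernel, and let $0\le u\le1$ be measurable. Write

$$\nu(\varphi)=\int\varphi\,d\nu,\qquad \|\nu\|=\sup_{|\varphi|\le1}|\nu(\varphi)|,\qquad \bar u=\sup u .$$

Define $U\varphi(s)=u(s)L_s(\varphi)$ and $(\nu U)(\varphi)=\nu(U\varphi)$. Throughout the paper it is assumed that

$$\mu_0,\mu_1>0,\qquad 0<\theta_0,\theta_1\le1,\qquad 0\le\alpha\le\alpha_*,$$

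where $\alpha_*\in(0,1)$ is fixed. We put $c=\min\{\mu_0,(1-\alpha_*)\mu_1\}$.

The *event* $e$ on a trial is $0$ if there is no reinforcement, and $s$ if the IRT $s$ is reinforced. Put $K_0=F_0$, and for $s>0$ put $K_s=(1-\alpha)F_1+\alpha L_s$ and $\theta_s=\theta_1$. The event $e$ changes the state $\nu$ to

$$T_e\nu=(1-\theta_e)\nu+\theta_eK_e .$$

In state $\nu$ the event has distribution $\hat\nu$, where for any signed measure $v$

$$\hat v=v(1-u)\,\delta_0+u(s)v(ds).$$

We start the resulting chain $\nu_n$ at $F_1$ and set $I=\lim E\nu_n$. Existence of the limit is proved below. Under Norman's standing assumption on densities, his Theorem 1 shows that the initial state is immaterial.

Let $X$ be the convex hull of $F_0$ and all probability measures that dominate $(1-\alpha_*)F_1$. Every $T_e$ maps $X$ into itself, and $\nu(u)\ge c$ on $X$.

Write $x=\nu-F_1$. A *polynomial* is a function of signed measures $\nu$ of mass one that is a finite sum $f=\sum f_k$, where $f_k(\nu)=\int\varphi_k\,dx^{\otimes k}$ and $\varphi_k$ is bounded, measurable, and possibly complex. An example is $f_\varphi(\nu)=\nu(\varphi)$. For complex $z$ define

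$$p_z(\nu,\cdot)=(1-z)\hat F_1+z\hat\nu,\qquad P_zf(\nu)=\int p_z(\nu,de)f(T_e\nu).$$

Then $P_z=P_0+zV$, where $Vf(\nu)=\int\hat x(de)f(T_e\nu)$. These operators preserve polynomials.

For $0\le z\le1$, $P_z$ describes an organism whose response is replaced, with probability $1-z$, by an independent draw from $F_1$. Its reinforcement probability is at least $c$ on $X$. The events are independent when $z=0$, and $z=1$ is the original model.

One elementary inequality will be used repeatedly. If $v$ is real with mass zero, and $\operatorname{osc}\Phi$ is the diameter of the range of $\Phi$, then

$$\Big|\int\Phi\,d\hat v\Big|\le\tfrac12\bar u\,\|v\|\operatorname{osc}\Phi .\tag{3}$$

Indeed, the integral is $v(g)$ with $g(s)=u(s)(\Phi(s)-\Phi(0))$. If $u(s)\ge u(t)$, then

$$g(s)-g(t)=u(t)\big(\Phi(s)-\Phi(t)\big)+\big(u(s)-u(t)\big)\big(\Phi(s)-\Phi(0)\big),$$

so $\operatorname{osc}g\le\bar u\operatorname{osc}\Phi$.

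## II. GENERAL THEORY OF THE AUXILIARY FAMILY

### A. Existence and Analytic Continuation

Whenever the limits exist, put

$$\pi_zf=\lim_{n\to\infty}P_z^nf(F_1),\qquad J_z(\varphi)=\pi_zf_\varphi .$$

Thus $J_1=I$. Let $\Omega_\delta$ be the set of complex numbers at distance less than $\delta$ from $[0,1]$. Call a set of triples $(\alpha,\theta_0,\theta_1)$ *regular* if there are $\delta>0$ and $B_0<\infty$ such that, for each triple in the set, $J_z$ is a measure-valued function that is holomorphic in total variation on $\Omega_\delta$ and satisfies $\|J_z\|\le B_0$ there.

**THEOREM 1.** *For $0\le z\le1$, $\pi_zf$ exists for every polynomial $f$. For every $\theta_*\in(0,1]$ the set*

$$\alpha\le\alpha_*,\qquad 0<\theta_0\le1,\qquad\theta_*\le\theta_1\le1\tag{4}$$

*is regular, with $\delta$ and $B_0$ depending only on $c$ and $\theta_*$.*

The proof combines an inequality of the type of Doeblin and Fortet (1937) with a coupling, in the manner of Hairer and Mattingly (2008).

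**PROOF.** Put $\kappa=c\theta_*$ and $\mathcal N(f)=\max(\operatorname{osc}f,\ \kappa\operatorname{Lip}f)$, both seminorms being taken on $X$. Let $z\in[0,1]$. The mean of $1-\theta_e$ is at most $1-\kappa$, so (3) gives

$$\operatorname{Lip}P_zf\le(1-\kappa)\operatorname{Lip}f+\tfrac12\operatorname{osc}f .$$

Also $\operatorname{osc}P_zf\le\operatorname{osc}f$. Hence $\mathcal N(P_zf)\le\mathcal N(f)$, and $\kappa\operatorname{Lip}P_z^nf\le(1-\kappa/2)\mathcal N(f)$ for $n\ge1$.

Choose $j$ with $2(1-\theta_*)^{j-1}\le\kappa/2$, and couple two copies of the chain started anywhere in $X$. With probability at least $c$ both are reinforced on the first trial. After a reinforcement the state dominates $\theta_*(1-\alpha_*)F_1$. On the next trial the two copies can therefore be given the same reinforced event with probability at least $\kappa$, and this can be repeated. So with probability at least $\kappa^j$ their distance after $j$ trials is at most $\kappa/2$. In that case the values of $f$ differ by at most $\mathcal N(f)/2$. Together with the Lipschitz bound this gives

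$$\mathcal N(P_z^jf)\le(1-\kappa^j/2)\,\mathcal N(f).$$

By (3), $\operatorname{osc}Vf\le2\operatorname{osc}f$ and $\operatorname{Lip}Vf\le2\operatorname{Lip}f+\frac12\operatorname{osc}f$. Thus $\mathcal N(Vf)\le3\mathcal N(f)$. Choose $\delta$ so that $(1+3\delta)^j-1\le\kappa^j/4$. For $|\zeta-z|<\delta$, expansion of $(P_z+(\zeta-z)V)^j$ yields

$$\mathcal N(P_\zeta^jf)\le(1-\kappa^j/4)\,\mathcal N(f).$$

It follows that $\mathcal N(P_\zeta^nf)$ decays geometrically, uniformly on $\Omega_\delta$.

Since $p_\zeta(F_1,\cdot)=\hat F_1$ is a probability measure,

$$|P_\zeta^{n+1}f(F_1)-P_\zeta^nf(F_1)|\le\operatorname{osc}P_\zeta^nf .$$

The limits therefore exist. For $f=f_\varphi$ the convergence is bounded and uniform over $|\varphi|\le1$ and $\zeta\in\Omega_\delta$. The measures $\varphi\mapsto P_\zeta^nf_\varphi(F_1)$ are polynomials in $\zeta$, so their limit is holomorphic. Q.E.D.

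### B. Slow Learning

The constants in Theorem 1 deteriorate as $\theta_*\to0$. To describe when this can be avoided, put

$$s_k=F_1(U^k1),\qquad \alpha_c=1-\Big(\sum_{k=0}^\infty s_k\bar u^{-k}\Big)^{-1},\tag{5}$$

with $\alpha_c=1$ if the series diverges. Since $s_0=1$ and $s_1=\mu_1$, we always have $\alpha_c\ge\mu_1/(\mu_1+\bar u)$.

When $L_s$ is the unit mass at $s$, (5) is the condensation threshold in Kingman's (1978) model of selection and mutation. There $u$ is the fitness and $1-\alpha$ the mutation probability.

**THEOREM 2.** *If $\alpha_*<\alpha_c$, there is a $\lambda_*>0$ such that the set*

$$\alpha\le\alpha_*,\qquad 0<\theta_1\le1,\qquad 0<\lambda\le\lambda_*\tag{6}$$

*is regular. On this set $\operatorname{Var}\nu_n(\varphi)=O(\theta_1)$, uniformly in $n$ and in real $\varphi$ with $|\varphi|\le1$.*

**PROOF.** Write $\theta=\theta_1$. The letter $C$ denotes positive constants depending only on $u,L,F_0,F_1,\alpha_*$. The chain contracts only at a rate of order $\theta$. We shall construct a seminorm, involving about $1/\theta$ derivatives, in which this contraction absorbs a fixed multiple of $V$.

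*Step 1. A weight function.* Put $b(\nu)=\|((1-\alpha)F_1-\nu)^+\|$. This function is convex, Lipschitz, and at most $1$, and it vanishes at $F_1$ and at $K_s$ for $s>0$. For all parameter values and all $s>0$,

$$\begin{gathered}b(T_s\nu)\le(1-\theta_1)b(\nu),\qquad b(T_0\nu)\le b(\nu)+\theta_0,\\ \max\{\|K_s-\nu\|,\|F_1-\nu\|\}\le2(\alpha+b(\nu)).\end{gathered}\tag{7}$$

Choose $w\in(0,1/\bar u)$ with $\sum s_kw^k\ge1/(1-\alpha_*)$, and set

$$h=\sum_{k\ge1}w^kU^k1,\qquad 4\gamma=\alpha_*(1/w-\bar u),\qquad\lambda_*=\min(1,\gamma c/2).$$

Then

$$h=wu+wUh,\qquad (1-\alpha_*)F_1(h)\ge\alpha_*,\qquad wu\le h\le \frac{u}{1/w-\bar u}.$$

Fix $z\in[0,1]$. Put $\alpha'=z\alpha$ and $\ell(\nu)=(1-z)F_1(h)+z\nu(h)$, so that $wc\le\ell\le C$ on $X$. We have

$$\begin{aligned}u(s)\ell(K_s)&=(1-\alpha')F_1(h)u(s)+\alpha'Uh(s)\\&\ge(\alpha_*-\alpha')u(s)+\alpha'h(s)/w\ \ge\ (\alpha'\bar u+4\gamma)h(s).\end{aligned}$$

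Integrating against $(1-z)F_1+z\nu$, and using $\ell(K_0)\ge0$, we get

$$\int p_z(\nu,de)\Big[\frac{\ell(T_e\nu)}{\ell(\nu)}-1+\theta_e\Big]\ge\theta(\alpha'\bar u+4\gamma).$$

Let $W=-\log\ell+b/c$. Its absolute value and its Lipschitz constant on $X$ are at most $C$. We have $\|T_e\nu-\nu\|\le2\theta$, and by (7) the mean increment of $b$ is at most $\theta(\lambda-cb)$. Taylor's formula for the logarithm therefore gives

$$\int p_z(\nu,de)\big[W(T_e\nu)-W(\nu)-\theta_e\big]\le-\theta\big(\alpha'\bar u+b(\nu)+4\gamma-\lambda/c\big)+C\theta^2 .\tag{8}$$

*Step 2. Derivatives.* For a polynomial $f$ let $D^kf(\nu)$ be its $k$th derivative, a $k$-linear form on real measures of mass zero. Put $A_0=0$ and

$$A_k=A_k(f)=\frac1{k!}\sup_{\nu\in X}e^{-kW(\nu)}\|D^kf(\nu)\|\qquad(k\ge1).$$

Fix $\nu\in X$ and directions $v=(v_1,\dots,v_k)$ of norm at most one. Let $\Phi_j(e)=(1-\theta_e)^jD^jf(T_e\nu)$. The event distribution is affine in $\nu$, so

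$$\begin{aligned}D^k(P_zf)(\nu)[v]&=\int p_z(\nu,de)\,\Phi_k(e)[v]+zS,\\ D^k(Vf)(\nu)[v]&=\int\hat x(de)\,\Phi_k(e)[v]+S,\end{aligned}\tag{9}$$

where $S=\sum_{i=1}^k\int\hat v_i(de)\,\Phi_{k-1}(e)[(v_l)_{l\ne i}]$.

By (7) the points $T_e\nu$ form a set of diameter at most $2\theta(\alpha+b(\nu)+\lambda)$. Hence

$$\operatorname{osc}\Phi_j\le j\theta\sup\|D^jf\|+2\theta(\alpha+b(\nu)+\lambda)\sup\|D^{j+1}f\|,\tag{10}$$

with the suprema taken over the convex hull of these points.

Suppose that $k\theta\le1$. On that hull $e^{kW}\le(1+Ck\theta)e^{kW(\nu)}$. We measure the terms of (9) in units of $k!\,e^{kW(\nu)}$. Then (3) and (10) give

$$|S|\le k\theta\bar u(\alpha+b(\nu)+\lambda)(1+Ck\theta)A_k+Ck\theta A_{k-1}.\tag{11}$$

By (8), the modulus of the first integral in (9) is at most

$$A_k\int p_z(\nu,de)\,e^{k[W(T_e\nu)-W(\nu)-\theta_e]}\le A_k\Big[1-k\theta\big(\alpha'\bar u+b(\nu)+4\gamma-\lambda/c\big)+Ck^2\theta^2\Big].$$

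Now $z\bar u(\alpha+b+\lambda)\le\alpha'\bar u+b+\lambda$ and $\lambda+\lambda/c\le\gamma$. Adding the two bounds, we obtain

$$A_k(P_zf)\le(1-3\gamma k\theta+Ck^2\theta^2)A_k+Ck\theta A_{k-1}.$$

Fix $\eta\in(0,1]$ with $C\eta\le\gamma$ and $2\gamma\eta\le1$. Theorem 1 covers $\theta\ge\eta$, where the variance bound is trivial. So suppose that $\theta<\eta$, and put $d=\lfloor\eta/\theta\rfloor$. For $1\le k\le d$,

$$A_k(P_zf)\le(1-2\gamma k\theta)A_k+Ck\theta A_{k-1}.\tag{12}$$

Next consider the integral against $\hat x$ in (9). By (3) and (10) it is at most $Ck\theta(A_k+A_{k+1})$. Since $\|\hat x\|\le2$, it is also at most $CA_k$. We use the first bound for $k<d$, and the second for $k=d$, where $k\theta\ge\eta/2$. With (11) this gives

$$A_k(Vf)\le Ck\theta\big(A_{k-1}+A_k+1_{\{k<d\}}A_{k+1}\big)\qquad(1\le k\le d).\tag{13}$$

Thus no derivative of order greater than $d$ is needed.

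*Step 3. Contraction.* Put

$$\mathcal N_0(f)=\sum_{k=1}^d\omega^kA_k,\qquad\mathcal N_1(f)=\sum_{k=1}^dk\omega^kA_k,$$

where $\omega=\gamma/(2C)$ and $C$ is the constant in (12). Summation of (12) and (13) yields

$$\mathcal N_0(P_zf)\le\mathcal N_0(f)-\gamma\theta\mathcal N_1(f),\qquad\mathcal N_0(Vf)\le C\theta\mathcal N_1(f).$$

Since $\mathcal N_1\ge\mathcal N_0$, there is a $\delta>0$, independent of $z,\alpha,\theta,\lambda$, such that

$$\mathcal N_0(P_\zeta f)\le(1-\gamma\theta/2)\,\mathcal N_0(f)\qquad(|\zeta-z|<\delta).$$

For $|\varphi|\le1$ it follows that

$$|P_\zeta^{n+1}f_\varphi(F_1)-P_\zeta^nf_\varphi(F_1)|\le2\theta\operatorname{Lip}P_\zeta^nf_\varphi\le C\theta(1-\gamma\theta/2)^n .$$

The sum over $n$ is bounded independently of $\theta$, which proves regularity.

Finally take $\zeta=1$ and write $\nu_n(\varphi)-E\nu_n(\varphi)$ as a sum of martingale differences. This gives

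$$\operatorname{Var}\nu_n(\varphi)\le\sum_{j\ge0}\big(2\theta\operatorname{Lip}P_1^jf_\varphi\big)^2\le C\theta .$$

Q.E.D.

### C. A Series Expansion

The Taylor coefficients of $J_z$ at $0$ can be found in finitely many steps. The map $T_e$ sends $x$ to $(1-\theta_e)x+\xi_e$, where

$$\xi_0=\theta_0(F_0-F_1),\qquad\xi_s=\theta_1\alpha(L_s-F_1).$$

Hence, if $f=\prod_{i=1}^kx(\varphi_i)$,

$$P_0f=\sum_EF_1(\psi_E)\prod_{i\notin E}x(\varphi_i),\qquad Vf=\sum_Ex(\psi_E)\prod_{i\notin E}x(\varphi_i),\tag{14}$$

where $E$ runs over the subsets of $\{1,\dots,k\}$ and

$$\psi_E(s)=u(s)(1-\theta_1)^{k-|E|}\prod_{i\in E}\xi_s(\varphi_i)+(1-u(s))(1-\theta_0)^{k-|E|}\prod_{i\in E}\xi_0(\varphi_i).$$

Likewise, for any homogeneous polynomial $f_k$ of degree $k\ge1$, we have $(1-P_0)f_k=d_kf_k-\Lambda f_k$. Here $\Lambda f_k$ has degree less than $k$, and

$$d_k=1-\mu_1(1-\theta_1)^k-(1-\mu_1)(1-\theta_0)^k>0 .$$

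Back substitution from the highest degree therefore produces a unique polynomial $Rf$ without constant term such that $f-(1-P_0)Rf$ is constant. Applying $\pi_0$ shows that this constant is $\pi_0f$. Define

$$C_n(\varphi)=\pi_0\big((VR)^nf_\varphi\big).\tag{15}$$

By (14), $C_n(\varphi)$ is a finite sum of products of iterated integrals against $F_0$, $F_1$, and $L$. Its coefficients are rational in $\theta_0,\theta_1$, with products of the $d_k$ as denominators. It is a polynomial of degree at most $n+1$ in $\alpha$, because $V$ raises the joint degree in $(\alpha,x)$ by at most one, while $R$ and $\pi_0$ do not raise it.

**THEOREM 3.** *For $0\le z\le1$ and $N\ge1$,*

$$J_z(\varphi)=\sum_{n<N}z^nC_n(\varphi)+z^N\pi_z\big((VR)^Nf_\varphi\big).\tag{16}$$

*In particular, the $C_n$ are the Taylor coefficients of $J_z$ at $0$, and are signed measures.*

**PROOF.** Since $\pi_z(1-P_0-zV)Rf=0$, we have $\pi_zf=\pi_0f+z\pi_z(VRf)$. Iteration gives (16). Polynomials are bounded on $X$, so the last term is $O(z^N)$. Q.E.D.

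## III. APPROXIMATIONS TO $I$

### A. Small $\alpha$ and $\lambda$

Although $z=1$ is not small, each term of (16) carries one more power of $(\alpha,\lambda)$ than the preceding term.

**THEOREM 4.** *Let $\lambda\le1$, $N\ge1$, and $r=8\alpha+16(\lambda+(N+1)\theta_0)/c$. Then*

$$\max\Big\{\|C_N\|,\ \Big\|I-\sum_{n<N}C_n\Big\|\Big\}\le r\Big(\frac{3\bar u\,r}{\mu_1}\Big)^N .\tag{17}$$

**PROOF.** For polynomials of degree at most $N+1$ put $\|f\|_r=\sum_kr^k\inf\sup|\varphi_k|$, where the infimum is over kernels representing $f_k$.

Let $1\le k\le N+1$ and $g_k=1-(1-\theta_1)^k$. Then $d_k\ge\mu_1g_k$. From $g_k\ge k\theta_1/(1+k\theta_1)$ we get

$$k\theta_0\le(\lambda+k\theta_0)g_k .\tag{18}$$

We first extend Norman's second moment estimate to higher moments. Let $z\in[0,1]$ and $y=2(\lambda+k\theta_0)/c$. If $Eb^k\le y^k$ on some trial, then (7) and Minkowski's inequality show that on the next trial

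$$Eb^k\le c(1-\theta_1)^ky^k+(1-c)(y+\theta_0)^k\le y^k\big(1-cg_k+2k\theta_0/y\big)\le y^k .$$

The last step uses (18). Initially $b=0$, so the bound always holds. By (7), $E\|x\|^k\le(2\alpha+2y)^k\le r^k$, and consequently

$$|\pi_zf|\le\|f\|_r .\tag{19}$$

Now expand $f_k$ at $(1-\theta_e)x+\xi_e$. The terms containing $\xi_e$ have total norm at most $\|f_k\|_r$ times

$$(1-\theta_e+\|\xi_e\|/r)^k-(1-\theta_e)^k .$$

For $e>0$ we have $\|\xi_e\|/r\le\theta_1/4$, so by convexity this factor is at most $g_k/4$. For $e=0$ it is at most $(1+2\theta_0/r)^k-1\le4k\theta_0/r\le cg_k/4$, by (18). Since $c\le\mu_1$,

$$\|\Lambda f_k\|_r\le\tfrac12\mu_1g_k\|f_k\|_r .$$

Moreover $Vf(\nu)=\int x(ds)u(s)[f(T_s\nu)-f(T_0\nu)]$, and $|(1-\theta_1)^k-(1-\theta_0)^k|\le g_k$. Hence, for $k\le N$,

$$\|Vf_k\|_r\le\tfrac32\bar u\,r\,g_k\|f_k\|_r .$$

The equation $\sum_kd_k(Rf)_k=f-\pi_0f+\Lambda Rf$ and the bound for $\Lambda$ imply that $\sum_kg_k\|(Rf)_k\|_r\le2\|f\|_r/\mu_1$. Thus, when $f$ has degree at most $N$,

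$$\|VRf\|_r\le(3\bar ur/\mu_1)\|f\|_r .$$

The operator $VR$ annihilates constants and raises degrees by at most one. Also $\|x(\varphi)\|_r\le r$ for $|\varphi|\le1$. So $\|(VR)^Nf_\varphi\|_r$ is at most the right side of (17). Apply (19) with $z=0$ in (15), and with $z=1$ in (16). Q.E.D.

For fixed $\theta_1$ each $C_n$ is analytic at $\alpha=\lambda=0$. Theorem 4 therefore gives the Taylor expansion of $I$ to every order. We record the second order.

**COROLLARY.** *Put $\Delta=F_0-F_1$, $m=\beta\Delta+\alpha(H-F_1)$, and*

$$\Gamma=\frac1{\mu_1}\int\big(L_s(u)-H(u)\big)(L_s-H)\,u(s)F_1(ds).$$

*As $\alpha,\lambda\to0$, in total variation and uniformly in $\theta_1$,*

$$\begin{aligned}I={}&F_1+(1-\beta)m+\frac1{\mu_1}\Big[\alpha\,mU-m(u)\big(\alpha F_1+\lambda\Delta+m\big)\Big]\\&-\frac{\theta_1}{\mu_1(2-\theta_1)}\Big[\alpha^2\Gamma+\frac{\beta\lambda(\mu_0-\mu_1)}{\mu_1}\Delta\Big]+O\big((\alpha+\lambda)^3\big).\end{aligned}\tag{20}$$

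The linear part $F_1+m$ is Norman's approximation (1). The learning rate $\theta_1$ first appears separately from $\lambda$ in the quadratic terms.

**PROOF.** We have $d_1=\theta_1\mu_1(1+\beta)$, $Rf_\varphi=x(\varphi)/d_1$, and $C_0=F_1+\bar m$ with $\bar m=m/(1+\beta)$. By (14),

$$\mu_1(1+\beta)C_1=\alpha\,\bar mU-\bar m(u)(\alpha F_1+\lambda\Delta)-(1-\lambda)\big(\bar m(u)\bar m+Z\big),$$

where $Z(\varphi)$ is the covariance of $\nu(u)$ and $\nu(\varphi)$ under $\pi_0$. The identity $\pi_0P_0=\pi_0$ gives

$$Z=\frac1{d_2}\int\hat F_1(de)\,\theta_e^2\,\big(K_e(u)-C_0(u)\big)(K_e-C_0).$$

Substitute the following, each uniform in $\theta_1$:

$$\begin{gathered}K_s-C_0=\alpha(L_s-H)-\beta\Delta+O((\alpha+\lambda)^2),\\ K_0-C_0=\Delta+O(\alpha+\lambda),\qquad d_2=\theta_1\big[\mu_1(2-\theta_1)+O(\lambda)\big].\end{gathered}$$

The $\alpha\beta$ terms of $Z$ vanish by the definition of $H$, and $\mu_1\beta^2+(1-\mu_1)\lambda^2=\beta\lambda$. Thus $C_0+C_1$ equals the right side of (20). Now apply Theorem 4 with $N=2$. Q.E.D.

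### B. Convergent Approximations

The series $\sum C_n$ need not converge (Sect. IV, Part C), so we damp its later terms. For $0<a<1$ let $Y_1,Y_2,\dots$ be independent, with generating function

$$\psi(\zeta)=\frac{\log(1-a\zeta)}{\log(1-a)} .$$

For a positive integer $M$ put

$$Q_N=\sum_{n=0}^{N}C_n+\sum_{j=1}^{MN}\Pr(Y_1+\dots+Y_j\le MN)\,C_{N+j}.\tag{21}$$

The following is the main result.

**THEOREM 5.** *Let $\mu_0,\mu_1>0$ and $0<\alpha_*<1$.*

*(i) For each $\theta_*\in(0,1]$ there are $a,M,B$, depending only on $c$ and $\theta_*$, such that*

$$\|I-Q_N\|\le B\Big[\min\big\{\tfrac12,\ B(\alpha+\lambda+N\theta_0)\big\}\Big]^{N+1}$$

*for all $N\ge1$, $0\le\alpha\le\alpha_*$, $0<\theta_0\le1$, and $\theta_*\le\theta_1\le1$.*

*(ii) If $\alpha_*<\alpha_c$, there are $\lambda_*>0$ and $a,M,B$ such that the same inequality holds for all $N\ge1$, $0\le\alpha\le\alpha_*$, $0<\theta_1\le1$, and $0<\lambda\le\lambda_*$.*

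**PROOF.** By Theorems 1 and 2 the parameter set is regular in either case. The function

$$g(z)=z^{-N}\Big(J_z-\sum_{n<N}z^nC_n\Big)$$

is holomorphic on $\Omega_\delta$, and its Taylor coefficients are the $C_{N+j}$. Cauchy's inequality gives $\|C_n\|\le B_0\delta^{-n}$. Hence $\|g(z)\|\le(N+1)B_0\delta^{-N}$ on $\Omega_\delta$. This is immediate for $|z|\ge\delta$, and follows from the maximum principle for $|z|<\delta$.

Take $a=1-e^{-2/\delta}$ and $\rho=(1+a)/(2a)>1$. For $|\zeta|\le\rho$ we have $(1-a)/2\le|1-a\zeta|\le2$ and $|\arg(1-a\zeta)|\le\pi/2$. Therefore

$$-\tfrac12\delta\log2\le\operatorname{Re}\psi(\zeta)\le1+\tfrac12\delta\log2,\qquad|\operatorname{Im}\psi(\zeta)|\le\pi\delta/4,$$

and so $\psi(\zeta)\in\Omega_\delta$.

The $i$th Taylor coefficient of $g\circ\psi$ is $\sum_{j\ge0}\Pr(Y_1+\dots+Y_j=i)\,C_{N+j}$. Since $\psi(1)=1$, the difference $I-Q_N$ is the sum of these coefficients over $i>MN$. Choose $M$ with $\rho^M\ge4/\delta$. Cauchy's inequality gives

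$$\|I-Q_N\|\le\frac{(N+1)B_0\,\delta^{-N}\rho^{-MN}}{\rho-1}\le\frac{B_0\,2^{-N}}{\rho-1}.$$

Now put $\varepsilon=\alpha+\lambda+N\theta_0$ and $B_1=48(M+2)/c^2$. If $B_1\varepsilon\le\frac12$, then $\lambda\le1$, and Theorem 4 gives $\|C_n\|\le(B_1\varepsilon)^{n+1}$ for $N\le n\le(M+1)N$. It also bounds $\|I-\sum_{n<N}C_n\|$ by $(B_1\varepsilon)^{N+1}$. The weights in (21) lie in $[0,1]$, so

$$\|I-Q_N\|\le3(B_1\varepsilon)^{N+1}.$$

The theorem follows with $B=\max\{3,\,B_1,\,2B_0/(\rho-1)\}$. Q.E.D.

The values of $M$ and $B$ produced by this proof are very large, and no claim of numerical efficiency is made for (21).

### C. Sharpness of the Threshold

Each $Q_N$ is a polynomial in $\alpha$ of degree at most $(M+2)N$. Under the hypothesis of the next theorem, no approximation of this kind converges geometrically and uniformly beyond $\alpha_c$, however its coefficients are chosen.

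**THEOREM 6.** *Suppose that $\limsup s_k^{1/k}=\bar u$ and $\alpha_c<\alpha_*<1$. Let $\lambda_*\in(0,1]$ and $M,B<\infty$. Then there are no measure-valued polynomials $\Pi_N(\alpha)$ of degree at most $MN$, with coefficients depending on $\theta_0$ and $\theta_1$, such that $\|I-\Pi_N\|\le B2^{-N}$ for all $N\ge1$ throughout the set (6).*

**PROOF.** Suppose that such polynomials exist. We use Bernstein's inequality: a polynomial of degree $d$ that is bounded by $1$ on an interval is bounded by $\varrho^d$ inside the Bernstein ellipse of that interval with parameter $\varrho>1$. Apply it on $[0,\alpha_*]$ to $\Pi_1(\varphi)$ and $(\Pi_{N+1}-\Pi_N)(\varphi)$, with $\varrho^M\le3/2$. It shows that the functions $\alpha\mapsto I(\varphi)$, $|\varphi|\le1$, extend holomorphically to a fixed ellipse, with a common bound.

Let $\theta_1=\lambda\to0$. By Montel's theorem and a diagonal argument, there is a sequence along which each $I(U^k1)$ converges to a holomorphic function $y_k(\alpha)$. On $[0,\alpha_*]$ we have $y_0=1$, $y_1\ge c$, and $0\le y_k\le\bar u^k$.

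The identity $\pi_1P_1f_\varphi=\pi_1f_\varphi$, divided by $\theta_1$, reads

$$\pi_1\big[\nu(u)\nu(\varphi)\big]=(1-\alpha)I(u)F_1(\varphi)+\alpha I(U\varphi)+O(\lambda).$$

For $\alpha\le\alpha_c/2$ the left side is $I(u)I(\varphi)+O(\theta_1)$, by the variance bound of Theorem 2 applied with $\alpha_c/2$ in place of $\alpha_*$. Therefore

$$y_1y_k=(1-\alpha)s_ky_1+\alpha y_{k+1}$$

for these $\alpha$, and hence, by analyticity, on all of $[0,\alpha_*]$. With $w=\alpha/y_1$, iteration gives

$$1=(1-\alpha)\sum_{k<n}s_kw^k+w^ny_n .$$

Thus $\sum s_kw^k$ converges, and the hypothesis forces $w\le1/\bar u$.

If $w<1/\bar u$, the last term tends to zero. Then $1/(1-\alpha)=\sum s_kw^k\le1/(1-\alpha_c)$, so $\alpha\le\alpha_c$. Consequently $y_1(\alpha)=\alpha\bar u$ on $(\alpha_c,\alpha_*]$. By analyticity $y_1(0)=0$, which contradicts $y_1\ge c$. Q.E.D.

When $\limsup s_k^{1/k}<\bar u$, Theorem 5(ii) remains valid, but we do not claim that its range of $\alpha$ is the largest possible.

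## IV. APPLICATIONS

### A. Random-Ratio and Random-Interval Schedules

If $u\equiv p>0$, then $s_k=p^k$ and $\alpha_c=1$.

Next let $u(t)=1-e^{-\sigma t}$ with $0<\sigma<2$. Let $F_1$ have density $4te^{-2t}$, and let $L_s$ be the unit mass at $s$. Then $s_k=F_1(u^k)$, so $s_k^{1/k}\to1=\bar u$, and $\sum s_k=\int e^{\sigma t}F_1(dt)$. Hence

$$\alpha_c=1-(1-\sigma/2)^2,$$

and Theorem 6 shows that this threshold is exact.

### B. Schedules That Reinforce Low Rates

Let $u(t)=p>0$ for $t>\tau$ and $u(t)=0$ otherwise, and suppose that $F_0$ and $F_1$ both give mass to $(\tau,\infty)$. Theorem 5(i) then represents $I$ for every $\alpha<1$ and every kernel $L$.

Suppose further, in accordance with Weber's law, that $L_s$ is the distribution of $sG$ for a positive random variable $G$, and that $\log G$ has a finite positive mean. Then $s_k/p^k$ is the probability that the first $k$ positions of a multiplicative random walk started from $F_1$ exceed $\tau$. The logarithm of this walk has positive drift, so these probabilities have a positive limit. Thus $\alpha_c=1$, and Theorem 5(ii) also applies for every $\alpha_*<1$.

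### C. An Example of Divergence

Neither the Taylor series in $\lambda$ nor the undamped series $\sum C_n$ can replace (21).

**PROPOSITION.** *Let $\alpha=0$, $\theta_1=1$, $\mu_0=1$, and $0<\mu_1<\frac12$. Then the Taylor series of $I(u)$ at $\lambda=0$ has radius of convergence zero. If $0<\lambda/(1-\lambda)<1-2\mu_1$, the sequence $C_n(u)$ is unbounded.*

**PROOF.** Put $q=1-\lambda$, $t=z(1-\mu_1)$, and $y=1-\mu_1-t$. Every reinforcement resets the state to $F_1$. For $z\in[0,1]$, after $j$ subsequent nonreinforcements the probability of another is $y+tq^j$. The asymptotic reinforcement probability is the reciprocal of the mean time between reinforcements, so

$$(1-z)\mu_1+zJ_z(u)=\frac1S,\qquad S=\sum_{i\ge0}\prod_{j<i}(y+tq^j).$$

At $z=1$ we have $S=\sum_i(1-\mu_1)^i(1-\lambda)^{i(i-1)/2}$. All contributions to the $n$th Taylor coefficient in $\lambda$ have the same sign. The contribution of $i=2n+1$ has modulus at least $(1-\mu_1)^{2n+1}(2n+1)^n$. The series for $S$ therefore has radius zero, and so does the series for its reciprocal.

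Now fix $\lambda$. Regarded as a function of $t$ with $y\in[0,1)$ held fixed, $S$ is entire and satisfies $S(t)=1+(y+t)S(qt)$. Comparison of coefficients gives

$$S=\sum_{k\ge0}\frac{t^kq^{k(k-1)/2}}{\prod_{i=0}^k(1-yq^i)} .$$

This formula continues $S$ meromorphically in $z$. We use Euler's identity

$$\sum_{k\ge0}\frac{t^kq^{k(k-1)/2}}{\prod_{i=1}^k(1-q^i)}=\prod_{j\ge0}(1+tq^j).$$

It shows that

$$\lim_{y\to1}(1-y)S=\prod_{j\ge0}(1+tq^j),\qquad\lim_{y\to1/q}(1-yq)S=\frac{t}{1-1/q}\prod_{j\ge1}(1+tq^j),$$

where $t=-\mu_1$ in the first product and $t=-\mu_1-\lambda/q$ in the second.

Under the stated condition the interval $1\le y\le1/q$ corresponds to values $z\in(-1,0)$, and both limits are positive. Thus $S\to-\infty$ as $y\downarrow1$, and $S\to+\infty$ as $y\uparrow1/q$. So $S$ has a zero in between, and $1/S$ has a pole in $|z|<1$. By Theorem 3 the radius of convergence of $\sum C_n(u)z^n$ is less than one. Q.E.D.
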